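# Continuity bounds for entropies and quantum capacities without the diamond norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabbour and Datta bounded the quantum capacity of an approximately degradable channel using two error terms. The first depends only on unstabilized trace- and operator norm distances, $\varepsilon$ and $\nu$, while the second still involves the diamond norm. We ask what the unstabilized distances imply on their own. For two channels with output dimension $d$, we prove that the output entropies, conditioned on any reference system, differ by at most an explicit function of $\kappa=\min\{d^2\varepsilon^2,\,d^2(d+1)\nu^2,\,d(d+1)\nu\}$, equal to $\log(9\kappa)$ for $\kappa\ge1$. When the input dimension is unrestricted, this bound is optimal both up to a universal factor and up to a universal additive constant. We also show that the semidefinite relaxation used by Jabbour and Datta controls the diamond norm up to a factor $1+\sqrt d/2$, which is asymptotically optimal along powers of two. These results give bounds on quantum and private classical capacities that do not involve the diamond norm. Finally, we show that the diamond norm cannot simply be replaced by its unstabilized version, or by the relaxation: both can be polynomially small in the dimension $d_E$ of the environment while the quantum capacity exceeds the channel coherent information by a constant multiple of $\log d_E$.

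## I. Introduction

Continuity bounds turn a distance between two states into a bound on the difference of their entropies. Sason [1] observed that, for probability distributions, the bound improves if a second distance is known. Jabbour and Datta [2] sharpened his inequality and extended it to quantum states, where the two distances are given by the trace norm and the operator norm. Further refinements were obtained in [3], [4].

The main application in [2] concerns the approximately degradable channels of Sutter et al. [5]. It is expressed in terms of the *unstabilized* norms $\|\cdot\|_1^{\rm D}$ and $\|\cdot\|_\infty^{\rm D}$, which compare channels without a reference system. Our notation is explained in Section II.

**Theorem 1** (Jabbour–Datta [2, Prop. 3]). *Let $\Phi:A\to B$ and $\Lambda:B\to E$ be channels, and let $\Delta=\Phi^c-\Lambda\circ\Phi$. Suppose that $\|\Delta\|_1^{\rm D}\le\varepsilon$, $\|\Delta\|_\infty^{\rm D}\le\nu$, $\|\Delta\|_\diamond\le\varepsilon_\diamond$ and $\varepsilon\le2\nu d_E/(\nu d_E+3)$. Then, with $\beta=2\nu/\varepsilon$,*
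$$Q(\Phi)\le Q^{(1)}(\Phi)+\Big[\tfrac\varepsilon2\log(\beta d_E-1)+h(\tfrac\varepsilon2)\Big]+\Big[\varepsilon_\diamond\log d_E+g(\tfrac{\varepsilon_\diamond}2)\Big].\tag{1}$$

The diamond norm survives in the second bracket because this term bounds a difference of *conditional* entropies, in which the other uses of the channel act as a reference system. This suggests the following question: *if two channels are only known to be close in the unstabilized norms, how far apart can their conditional output entropies, and hence their capacities, be?* In particular, can $\varepsilon_\diamond$ be replaced in (1) by $\varepsilon$, or by the semidefinite relaxation that is computed in its place in [2]?

In terms of the trace distance, the optimal bound for the conditional entropy is now known.

**Theorem 2** (Berta et al. [6]). *If two states on $BR$ are at trace distance at most $\delta\le1-d_B^{-2}$, then their conditional entropies $S(B|R)$ differ by at most $\delta\log(d_B^2-1)+h(\delta)$.*

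Moreover, results on quantum data hiding [7]–[9] give $\|\Delta\|_\diamond=O(d)\|\Delta\|_1^{\rm D}$ for output dimension $d$, and this order is optimal. Combining these two optimal statements does not answer the question. It yields a bound of order $\log d$ for $\varepsilon=1/d$, and only the trivial bound $2\log d$ for $\varepsilon=d^{-\alpha}$ with $0<\alpha<1$ and $d$ large. We shall see that the true worst-case values are $O(1)$ and $2(1-\alpha)\log d+O(1)$, respectively.

It is known that large differences do occur. The randomizing maps of Hayden et al. [10] and Aubrun [11] are close to the completely depolarizing channel in the unstabilized norms, but have much smaller Choi rank (see also [12]). They give a difference of $\log(d\varepsilon^2)-O(1)$. To our knowledge, the gap between these upper and lower bounds has not been closed before.

**Layout of the paper and summary of results.** Section II fixes the notation. Section III states our continuity bounds: Theorem 3 determines the worst case in terms of $\varepsilon$, $\nu$ and the output dimension, up to universal constants, and Theorem 4 treats the semidefinite relaxation. Both are proved in Section IV. In Section V we find the scale at which each of the three distances controls the quantum and private capacities (Theorem 5), and obtain a version of (1) without the diamond norm (Theorem 6). We then show that both replacements suggested above are false (Theorem 7). Section VI lists what remains open.

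## II. Mathematical preliminaries

**States.** All systems are finite-dimensional, and $\log$ is taken to base 2. A system $X$ has dimension $d_X$ and maximally mixed state $\pi_X$. We write $S$ for the von Neumann entropy, $D$ for the relative entropy, $\mathrm T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, $h$ for the binary entropy, and $g(x)=(1+x)\log(1+x)-x\log x$. The letters $c,C$ denote positive universal constants, whose values may change from line to line.

Fix a state $\tau>0$, and let
$$E_\rho(\gamma):=\mathrm{Tr}(\rho-\gamma\tau)_+=\max_P\mathrm{Tr}\,P(\rho-\gamma\tau),$$
where $P$ runs over projectors. Frenkel's formula [13] states that
$$(\ln2)\,D(\rho\|\tau)=\int_0^\infty\big[E_\rho(\gamma)-(1-\gamma)_+\big]\frac{d\gamma}\gamma.\tag{2}$$
This is [4, Eq. (1)], after substituting $1/\gamma$ for $\gamma$ in its second term.

**Channels and norms.** The Choi operator of $\Delta:A\to B$ is $J(\Delta)=\sum_{i,j}\Delta(|i\rangle\langle j|)\otimes|i\rangle\langle j|$. The completely depolarizing channel is $\Pi:\rho\mapsto\pi_B$. The superscript $\Gamma$ denotes partial transposition of the output system. Since the maps $Y\mapsto\mathrm{Tr}(Y)\mathbb 1\pm Y^T$ are completely positive,
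$$\pm H^\Gamma\le\mathbb 1_B\otimes\mathrm{Tr}_BH\qquad\text{for all }H\ge0.\tag{3}$$

For a difference of channels $\Delta$, let $\|\Delta\|_p^{\rm D}:=\max_\rho\|\Delta(\rho)\|_p$, where $\rho$ runs over states on $A$. Let
$$\mathcal M(\Delta):=2\max\big\{|\mathrm{Tr}\,J(\Delta)W|:\ W^\Gamma\ge0,\ \ 0\le W\le\mathbb 1_B\otimes\rho\ \text{ for a state }\rho\big\}.$$
This is the quantity $\max\{\mathcal M_1^{(+)},\mathcal M_1^{(-)}\}$ of [2], which is computable by semidefinite programming. It is shown there that
$$2\|\Delta\|_\infty^{\rm D}\le\|\Delta\|_1^{\rm D}\le\mathcal M(\Delta)\le\|\Delta\|_\diamond.$$

We use two families of unital channels on $\mathbb C^n$.

* The Werner–Holevo channel $\mathcal H(\rho)=(\mathbb 1-\rho^T)/(n-1)$ has Choi rank $n(n-1)/2$, and $\|\mathcal H-\Pi\|_1^{\rm D}=2/n$.
* By [11, Thm. 1], if $0<\theta<1$ and $N\ge Cn/\theta^2$, then some uniform mixture $\mathcal H$ of $N$ unitary channels satisfies $\|\mathcal H-\Pi\|_\infty^{\rm D}\le\theta/n$.

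**Capacities.** As in [2], $\Phi^c:A\to E$ is a minimal complementary channel of $\Phi$. With $I_c(\rho,\Phi)=S(\Phi(\rho))-S(\Phi^c(\rho))$, the channel coherent information and private information are
$$Q^{(1)}(\Phi)=\max_\rho I_c(\rho,\Phi),\qquad P^{(1)}(\Phi)=\max_{\{p_i,\rho_i\}}\Big[I_c\Big(\sum_ip_i\rho_i,\Phi\Big)-\sum_ip_iI_c(\rho_i,\Phi)\Big].$$
Their regularizations are the quantum capacity $Q$ and the private classical capacity $P$. One has $Q^{(1)}\le P^{(1)}$ and $Q\le P$.

## III. Main results on continuity bounds for conditional entropies

For channels $\Phi_1,\Phi_2:A\to B$, define
$$\Sigma(\Phi_1,\Phi_2):=\sup_{R,\ \omega_{AR}}\big|S(B|R)_{(\Phi_1\otimes\mathrm{id})(\omega)}-S(B|R)_{(\Phi_2\otimes\mathrm{id})(\omega)}\big|.$$
Define also the continuous increasing function
$$\varphi(\kappa):=\begin{cases}\sqrt\kappa\,\log(9/\sqrt\kappa),&0<\kappa\le1,\\ \log(9\kappa),&\kappa\ge1.\end{cases}$$

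**Theorem 3.** *Let $d\ge2$, $\varepsilon\in(0,2]$, $\nu\in(0,1]$ and*
$$\kappa:=\min\{d^2\varepsilon^2,\ d^2(d+1)\nu^2,\ d(d+1)\nu\}.\tag{4}$$
*If two channels with output dimension $d$ satisfy $\|\Phi_1-\Phi_2\|_1^{\rm D}\le\varepsilon$ and $\|\Phi_1-\Phi_2\|_\infty^{\rm D}\le\nu$, then*
$$\Sigma(\Phi_1,\Phi_2)\le\varphi(\kappa).\tag{5}$$
*Moreover, for all such $d,\varepsilon,\nu$, some pair of channels (with a suitable input dimension) satisfies these hypotheses and*
$$\Sigma(\Phi_1,\Phi_2)\ge\max\{c\,\varphi(\kappa),\ \varphi(\kappa)-C\}.\tag{6}$$

**Remark 1.** Without a reference system, the operator norm improves the bound as soon as $\beta=2\nu/\varepsilon<1$. With a reference system, it lowers $\kappa$ only when $\beta$ is at most of order $\max\{d^{-1/2},\varepsilon\}$.

**Remark 2.** The bound (5) can be useful even when the diamond norm is known. For the Werner–Holevo channel and $\Pi$, the diamond norm distance exceeds 1, so Theorem 2 gives a bound of order $\log d$. Theorem 3 gives $\log36$.

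The relaxation $\mathcal M$ turns out to be much closer to the diamond norm, in the worst case, than the norm which it relaxes.

**Theorem 4.** *Let $\Delta=\Phi_1-\Phi_2$ be a difference of channels with output dimension $d\ge2$, and let $\mathcal M(\Delta)\le\mu$ with $\mu>0$. Then*
$$\|\Delta\|_\diamond\le\Big(1+\frac{\sqrt d}2\Big)\mu,\tag{7}$$
$$\Sigma(\Phi_1,\Phi_2)\le\varphi(d\mu^2/2)+2\mu\log d.\tag{8}$$
*If $d$ is a power of two, some such $\Delta\ne0$ satisfies $\|\Delta\|_\diamond\ge\frac12(\sqrt d-1)\mathcal M(\Delta)$.*

By comparison, the data hiding ratio against measurements all of whose effects have positive partial transpose is of order $d$ [7], [8]. The difference arises because $\mathcal M$ constrains the partial transpose of only one effect at a time.

## IV. Proofs of the continuity bounds

Both theorems rest on the following lemma. The use of (2) to derive continuity bounds is due to Berta, Lami and Tomamichel [4].

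**Lemma 1.** *Let $\rho,\sigma,\tau$ be states with $\tau>0$ and $\sigma\le M\tau$. Let $x>0$ and $u\ge0$. Suppose that $\mathrm T(\rho,\sigma)\le x$, and that*
$$\mathrm{Tr}\,P(\sigma-\rho)\le u+x\sqrt{\mathrm{Tr}\,P\tau}$$
*for every projector $P$. Then $D(\sigma\|\tau)-D(\rho\|\tau)\le\varphi(x^2)+u\log M$.*

*Proof.* Set $r=\min\{1,x\}$ and $K=\max\{1,x^2\}$, so that $x^2/K=r^2$. By (2), we have to bound the integral of $(E_\sigma-E_\rho)/\gamma$.

We have $E_\sigma(\gamma)\le1$, $E_\rho(\gamma)\ge1-\gamma$ and $E_\sigma-E_\rho\le\mathrm T(\rho,\sigma)\le r$. Hence $E_\sigma-E_\rho\le\min\{\gamma,r\}$, and the interval $(0,K]$ contributes at most $r+r\ln(K/r)$.

For $\gamma\ge K$, the hypothesis and the inequality $x\sqrt p-r\gamma p/2\le x^2/(2r\gamma)$ give
$$E_\sigma(\gamma)\le E_\rho\big((1-r/2)\gamma\big)+\frac{x^2}{2r\gamma}+u.$$
The term $u$ may be omitted for $\gamma\ge M$, where $E_\sigma$ vanishes. The interval $[K,\infty)$ therefore contributes at most
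$$\int_{(1-r/2)K}^KE_\rho(\gamma)\frac{d\gamma}\gamma+\frac{x^2}{2rK}+u\ln M\le r\ln2+\frac r2+u\ln M.$$
Here we used $E_\rho\le1$ and $-\ln(1-r/2)\le r\ln2$. Since $2e^{3/2}<9$, the total is at most $r\ln(9K/r)+u\ln M$, as claimed. ∎

Fix a state $\omega_{AR}$. After restricting $R$, we may assume that $\omega_R>0$. Put $\Delta=\Phi_1-\Phi_2$ and
$$\sigma=(\Phi_1\otimes\mathrm{id})(\omega),\quad\rho=(\Phi_2\otimes\mathrm{id})(\omega),\quad X=\sigma-\rho,\quad\tau=\pi_B\otimes\omega_R.$$
Then $\mathrm{Tr}_BX=0$, the standard inequality $\sigma\le d^2\tau$ holds, and
$$S(B|R)_\rho-S(B|R)_\sigma=S(\rho)-S(\sigma)=D(\sigma\|\tau)-D(\rho\|\tau).\tag{9}$$
All hypotheses are symmetric in the two channels, so it suffices to bound (9) from above.

### A. Proof of Theorem 3

Steps A and B recover information about $X$ from random measurements on $B$, whose statistics are controlled by the unstabilized norms. Steps C and D prove (6) for large and small $\kappa$, respectively.

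**Step A.** For a projector $Z$ on $B$ of rank $m<d$, let
$$Y_Z:=\mathrm{Tr}_B[(Z\otimes\mathbb 1)X]=\mathrm{Tr}_A[(\Delta^*(Z)\otimes\mathbb 1)\omega].$$
The hypotheses give $\|\Delta^*(Z)\|_\infty\le\lambda_m:=\min\{\varepsilon/2,m\nu\}$. Consequently,
$$-\lambda_m\omega_R\le Y_Z\le\lambda_m\omega_R.\tag{10}$$
Thus $Y_Z=\omega_R^{1/2}H\omega_R^{1/2}$ with $\|H\|_\infty\le\lambda_m$, which implies $\mathrm{Tr}\,Y_Z^2\omega_R^{-1}\le\lambda_m^2$.

Expand $X=\sum_iF_i\otimes X_i$ in an orthonormal basis $\{F_i\}$ of the traceless Hermitian operators on $B$. Then $Y_Z=\sum_i\mathrm{Tr}(ZF_i)X_i$. For a Haar random $Z$, unitary invariance gives
$$\mathbb E\,\mathrm{Tr}(ZF_i)\,\mathrm{Tr}(ZF_j)=\delta_{ij}\frac{m(d-m)}{d(d^2-1)}.$$
Averaging over $Z$, we obtain
$$\chi:=\mathrm{Tr}\,X^2\tau^{-1}=d\sum_i\mathrm{Tr}\,X_i^2\omega_R^{-1}\le\frac{d^2(d^2-1)}{m(d-m)}\lambda_m^2.$$
The choices $m=\lfloor d/2\rfloor$ and $m=1$ show that $\chi\le\min\{d^2\varepsilon^2,d^2(d+1)\nu^2\}=:x^2$.

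By the Cauchy–Schwarz inequality,
$$|\mathrm{Tr}\,PX|\le\|P\tau^{1/2}\|_2\,\|\tau^{-1/2}X\|_2\le x\sqrt{\mathrm{Tr}\,P\tau}$$
for every projector $P$. In particular $\mathrm T(\rho,\sigma)\le x$. Lemma 1 with $u=0$ now bounds (9) by $\varphi(x^2)$.

**Step B.** Let $K=d(d+1)\nu$. If $K<1$, the second entry in (4), which equals $K^2/(d+1)$, is smaller than the third, and Step A already proves (5). Assume therefore that $K\ge1$.

For a Haar random $Z$ of rank one, every traceless $Y$ satisfies $Y=d(d+1)\mathbb E[\mathrm{Tr}(ZY)Z]$. Together with (10), this gives
$$X=d(d+1)\,\mathbb E[Z\otimes Y_Z]\le K\tau.$$
So $\xi:=\tau-X/K$ is a state with marginal $\omega_R$, and $S(\xi)\le S(\tau)$.

We now apply the argument of Alicki, Fannes and Winter [14] to the identity $\rho+K\tau=\sigma+K\xi$. Concavity and almost convexity of the entropy give
$$S(\rho)+KS(\tau)\le S(\sigma)+KS(\xi)+g(K).$$
Hence (9) is at most $g(K)\le\log(e(1+K))\le\log(9K)$. This completes the proof of (5).

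**Step C.** Let $t\in(0,1]$ be rational, and choose integers $b$ and $a=tbd\ge d^2$. There is a channel $\mathcal N:\mathbb C^a\to\mathbb C^d$ of Choi rank at most $b$ such that
$$\|\mathcal N-\Pi\|_1^{\rm D}\le C\sqrt t,\qquad\|\mathcal N-\Pi\|_\infty^{\rm D}\le C(\sqrt{t/d}+t).\tag{11}$$
For $t\le t_0$, this is Lemma 4 of the Appendix with $\mathcal N_0=\Pi$. For $t>t_0$, any isometry $\mathbb C^a\to\mathbb C^d\otimes\mathbb C^b$ will do, after enlarging $C$.

Take $t\in[c\kappa/d^2,2c\kappa/d^2]$ with $c$ small. By (4), we have $t\le2c\varepsilon^2$, $t/d\le3c\nu^2$ and $t\le3c\nu$. So the pair $(\mathcal N,\Pi)$ satisfies the hypotheses of the theorem. A maximally entangled input gives
$$\Sigma(\mathcal N,\Pi)\ge\log(ad)-\log b=\log(td^2)\ge\log\kappa-C.\tag{12}$$

**Step D.** Now take $t=2/d^2$, so that the distances in (11) are at most $C/d$ and $Cd^{-3/2}$. Let $\Phi_1=\mathcal N$ and $\Phi_2=(1-p)\mathcal N+p\Pi$, where $p=c\min\{1,\sqrt\kappa\}$. For a sufficiently small $c\le1/9$, this pair satisfies the hypotheses.

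On a maximally entangled input, the output $\sigma$ of $\Phi_1$ has rank at most $b=ad/2$. The output $\rho=(1-p)\sigma+p\pi$ of $\Phi_2$ is block diagonal with respect to the support and the kernel of $\sigma$, and the kernel has weight $q\in[p/2,p]$. After normalization, the first block is a mixture of $\sigma$ and the maximally mixed state on its support, and the second is maximally mixed on the kernel. Both have entropy at least $S(\sigma)$. Hence
$$S(\rho)-S(\sigma)\ge h(q)\ge\frac p2\log\frac2p\ge\frac c2\,\varphi(\min\{1,\kappa\}).$$
The better of this bound and (12) gives (6). ∎

### B. Proof of Theorem 4

The idea is to write an arbitrary observable as a difference of two tests with positive partial transpose, by completing a square after transposing.

**Step A.** Suppose that an operator $W$ on $BR$ satisfies $W^\Gamma\ge0$ and $0\le W\le\mathbb 1_B\otimes Y$. We claim that
$$|\mathrm{Tr}\,WX|\le\frac\mu2\,\mathrm{Tr}\,Y\omega_R.\tag{13}$$
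Indeed, the map $\Theta(Y)=(\mathrm{Tr}_R[(\mathbb 1\otimes Y)\omega])^T$ from $R$ to $A$ is completely positive. The operator $W'=(\mathrm{id}_B\otimes\Theta)(W)$ therefore satisfies $W'^\Gamma\ge0$ and $0\le W'\le\mathbb 1\otimes\Theta(Y)$. Moreover, $\mathrm{Tr}\,WX=\mathrm{Tr}\,J(\Delta)W'$ and $\mathrm{Tr}\,\Theta(Y)=\mathrm{Tr}\,Y\omega_R$. The definition of $\mathcal M$ gives (13).

**Step B.** Let $G$ be Hermitian on $BR$ with $\|G\|_\infty\le1$. Put $H=((G^\Gamma)^2)^\Gamma$ and $V=\mathrm{Tr}_BG^2$. Writing $G=\sum_{i,j}|i\rangle\langle j|\otimes G_{ij}$, we see that $\mathrm{Tr}_B(G^\Gamma)^2=\sum_{i,j}G_{ij}G_{ji}=V$. Thus $\pm H\le\mathbb 1\otimes V$ by (3).

For $s>0$ and an operator $L\ge0$ on $R$, define
$$W_\pm:=\frac{\mathbb 1\pm G}2+\frac s4\mathbb 1+\frac{H+\mathbb 1\otimes L}{4s}.$$
Then $W_+-W_-=G$, and
$$W_\pm^\Gamma=\frac{\mathbb 1}2+\frac{(G^\Gamma\pm s\mathbb 1)^2+\mathbb 1\otimes L}{4s}\ge0.$$

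First take $L=0$ and $s=\sqrt d$. Since $V\le d\mathbb 1$, we have $0\le W_\pm\le(1+\sqrt d/2)\mathbb 1$. Applying (13) twice gives $|\mathrm{Tr}\,GX|\le(1+\sqrt d/2)\mu$. Maximizing over $G$ and $\omega$ proves (7).

Next take $L=V$, and let $G=P$ be a projector. Then $0\le W_\pm\le(1+s/4)\mathbb 1+\mathbb 1\otimes V/(2s)$, and $\mathrm{Tr}\,V\omega_R=d\,\mathrm{Tr}\,P\tau$. Applying (13) and optimizing over $s$ gives
$$|\mathrm{Tr}\,PX|\le\mu+\mu\sqrt{d/2}\,\sqrt{\mathrm{Tr}\,P\tau}.$$
By (7), we also have $\mathrm T(\rho,\sigma)\le\mu\sqrt{d/2}$. Lemma 1 with $u=\mu$ and $M=d^2$ proves (8).

**Step C.** To bound $\mathcal M$ from above, we use the following lemma.

**Lemma 2.** *If $\pm J(\Delta)^\Gamma\le\Omega$ for an operator $\Omega$ that is diagonal in the product basis, then $\mathcal M(\Delta)\le2\|\mathrm{Tr}_B\Omega\|_\infty$.*

*Proof.* We have $\Omega=\Omega^\Gamma\ge0$. Every feasible $W$ therefore satisfies
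$$|\mathrm{Tr}\,J(\Delta)W|=|\mathrm{Tr}\,J(\Delta)^\Gamma W^\Gamma|\le\mathrm{Tr}\,\Omega W^\Gamma=\mathrm{Tr}\,\Omega W\le\|\mathrm{Tr}_B\Omega\|_\infty.\qquad∎$$

Let $d=2^N$. Our example uses the swap operator twisted by Hadamard signs, which appears in the locking construction of [15]:
$$U_0:=\sum_{i\ne j\in\mathbb F_2^N}(-1)^{i\cdot j}|ij\rangle\langle ji|.$$
Both partial traces of $U_0$ vanish. Its nonzero eigenvalues are $\pm1$, each with multiplicity $d(d-1)/2$. So $(\mathbb 1+U_0)/d$ is the Choi operator of a unital channel $\mathcal F$ of Choi rank $d(d+1)/2$.

A maximally entangled input shows that $\|\mathcal F-\Pi\|_\diamond\ge(d-1)/d$. On the other hand, $U_0^\Gamma$ acts on the span of the vectors $|ii\rangle$ as a Hadamard matrix with its diagonal removed, and vanishes elsewhere. Hence $\pm U_0^\Gamma\le(\sqrt d+1)\sum_i|ii\rangle\langle ii|$, and Lemma 2 gives
$$\mathcal M(\mathcal F-\Pi)\le2(\sqrt d+1)/d.\tag{14}$$
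The quotient of these two bounds is $(\sqrt d-1)/2$. ∎

## V. Quantum and private classical capacities

### A. Continuity of capacities

Following Leung and Smith [16], replace $\Phi_1$ by $\Phi_2$ one tensor factor at a time, regarding all other systems as the reference. For every state $\omega$ on $A^nR$, this gives
$$\big|S\big((\Phi_1^{\otimes n}\otimes\mathrm{id})(\omega)\big)-S\big((\Phi_2^{\otimes n}\otimes\mathrm{id})(\omega)\big)\big|\le n\,\Sigma(\Phi_1,\Phi_2).\tag{15}$$

**Theorem 5.** *Let $\Delta=\Phi_1-\Phi_2$ satisfy the hypotheses of Theorem 3 or Theorem 4, and let $\eta$ be the right-hand side of (5) or (8), respectively. Then*
$$|Q(\Phi_1)-Q(\Phi_2)|\le2\eta,\qquad|P(\Phi_1)-P(\Phi_2)|\le4\eta.$$
*In particular, these differences tend to zero, uniformly in all dimensions, as any one of*
$$d\,\|\Delta\|_1^{\rm D},\qquad d^{3/2}\|\Delta\|_\infty^{\rm D},\qquad d^{1/2}\mathcal M(\Delta)\tag{16}$$
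*tends to zero. The three exponents are optimal: for each quantity in (16), and every sufficiently large power of two $d$, there is a pair for which that quantity is at most $C$, while $Q(\Phi_1)\ge1/3$ and $P(\Phi_2)=0$.*

*Proof.* The entropy of the environment equals the joint entropy of the output and a system purifying the input. Thus $Q^{(1)}(\Phi^{\otimes n})$ involves two entropies of the form (15), and $P^{(1)}(\Phi^{\otimes n})$ involves four such entropies or averages of them. The upper bounds follow.

For optimality, let $d=2n$, and let $\mathcal H$ be a unital channel on $\mathbb C^n$ of Choi rank at most $n(n+1)/2$. Put
$$\Phi_1(\rho)=\tfrac12\rho\oplus\tfrac12\mathcal H(\rho),\qquad\Phi_2(\rho)=\tfrac12\rho\oplus\tfrac12\pi.$$
The channel $\Phi_2$ is equivalent to the erasure channel with erasure probability $1/2$, so $P(\Phi_2)=0$. For $n\ge4$,
$$I_c(\pi,\Phi_1)\ge\frac12\log n+\frac12\Big(\log n-\log\frac{n(n+1)}2\Big)=\frac12\log\frac{2n}{n+1}\ge\frac13.$$
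For the three quantities in (16), take $\mathcal H$ to be, respectively, the Werner–Holevo channel, Aubrun's channel with $N=n^2/2$, and $\mathcal F$. In the last case, the proof of (14) applies with $\Omega$ padded by zeros. ∎

### B. Upper bounds without the diamond norm

**Theorem 6.** *Let $\Phi:A\to B$ and $\Lambda:B\to E$ be channels. Suppose that the pair $(\Phi^c,\Lambda\circ\Phi)$ satisfies the hypotheses of Theorem 3 or Theorem 4 with $d=d_E$, and let $\eta$ be the corresponding bound. Suppose also that $|S(\Phi^c(\rho))-S(\Lambda\circ\Phi(\rho))|\le\delta$ for all states $\rho$. Then*
$$Q(\Phi)\le Q^{(1)}(\Phi)+\delta+\eta,\qquad P(\Phi)\le Q^{(1)}(\Phi)+\delta+3\eta.$$

One may always take $\delta=\eta$. Under the hypotheses on $\varepsilon$ and $\nu$ in Theorem 1, one may also take the first bracket of (1), by [2, Thm. 4].

*Proof.* The quantity $S(\Phi,\Lambda):=\max_\rho[S(\Phi(\rho))-S(\Lambda\circ\Phi(\rho))]$ is additive under tensor products [5], and is at most $Q^{(1)}(\Phi)+\delta$. By (15), $Q^{(1)}(\Phi^{\otimes n})\le nS(\Phi,\Lambda)+n\eta$. This proves the first bound.

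Next, decompose a state $\rho$ on $A^n$ into pure states. Then $I_c(\rho,\Phi^{\otimes n})$ is the Holevo quantity of this ensemble after $\Phi^{\otimes n}$, minus its Holevo quantity after $(\Phi^c)^{\otimes n}$. By data processing, the former is at least its Holevo quantity after $(\Lambda\circ\Phi)^{\otimes n}$. Hence (15) gives $I_c(\rho,\Phi^{\otimes n})\ge-2n\eta$, and so $P(\Phi)\le Q(\Phi)+2\eta$. ∎

For $n=1$, the last argument also shows that
$$P^{(1)}(\Phi)\le Q^{(1)}(\Phi)+2\delta.\tag{17}$$

### C. The diamond norm cannot simply be replaced

Define $\mathcal G(\Phi):=Q(\Phi)-P^{(1)}(\Phi)$. This is a lower bound on both $Q-Q^{(1)}$ and $P-P^{(1)}$.

**Theorem 7.** *Write $\Delta=\Phi^c-\Lambda\circ\Phi$. Each of the following holds for some sequence of pairs of channels $(\Phi,\Lambda)$ with $d_E\to\infty$.*

*(i) $\|\Delta\|_1^{\rm D}\le Cd_E^{-1/2}$ and $\mathcal G(\Phi)\ge1/6$.*

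*(ii) For any fixed $\alpha\in(0,1/3)$: $\|\Delta\|_1^{\rm D}\le Cd_E^{-\alpha}$ and $\mathcal G(\Phi)\ge\frac{1-3\alpha}4\log d_E-1$.*

*(iii) $\mathcal M(\Delta)\le4d_E^{-1/450}$ and $\mathcal G(\Phi)\ge\frac1{1800}\log d_E-1$.*

Take $\varepsilon$ to be the stated bound on the distance, and $\nu=\varepsilon/2$. If $\varepsilon_\diamond$ is replaced by $\varepsilon$, both brackets in (1) tend to zero. So (1) becomes false when the diamond norm is replaced by $\|\cdot\|_1^{\rm D}$, or by $\mathcal M$. We have not optimized the constants in (iii).

The proof uses channels whose environment is nearly constant on unentangled inputs, but is more strongly correlated with a suitable reference system than the output is. An erasure channel turns this into superadditivity, as in [17], [18], and a direct sum [19] merges the two channels into one.

**Lemma 3.** *Let $V:A\to B\otimes E_0$ be an isometry, with $d_B/d_{E_0}$ an integer, and let $L=\log(d_B/d_{E_0})$. Suppose that the induced channel $\mathcal N:A\to E_0$ has an output of full rank, and that $\|\mathcal N-\Pi\|_1^{\rm D}\le\varepsilon\le1$. For a state $\omega_{BE_0R}=V\omega_{AR}V^\dagger$, let*
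$$\gamma:=\tfrac12\big[S(BR)+S(B)-S(E_0R)-S(E_0)\big]_\omega-L.$$
*Then there are channels $\Phi,\Lambda$ with $d_E=d_{E_0}+d_R+1$ and $\Delta=(\mathcal N-\Pi)\oplus0$, such that*
$$\mathcal G(\Phi)\ge\gamma/2-3\delta,\qquad\delta:=\tfrac\varepsilon2\log d_E+h(\tfrac\varepsilon2).$$

*Proof.* Let $\Psi:A\to B$ be the channel induced by $V$. The Audenaert–Fannes inequality [20] gives $S(\mathcal N(\rho))\ge\log d_{E_0}-\delta$, so $Q^{(1)}(\Psi)\le L+\delta$.

Let $\mathcal E$ be the erasure channel on $R$ with erasure probability $1/2$. Let $\mathcal E'=\mathcal E\otimes\mathrm{id}_K$, where $\log d_K=L$. The coherent information of $\mathcal E'$ equals $\frac12[S(RK)-S(R)+S(K)]$, evaluated on the input, and so is at most $L$.

Let $\Phi=\Psi\oplus\mathcal E'$ be the channel whose Stinespring isometry is the direct sum of the two given ones, with orthogonal inputs, outputs and environments. Its complementary channel has an output of full rank, so it is minimal. The coherent information of $\Phi$ is a convex combination of those of its summands. Hence $Q^{(1)}(\Phi)\le L+\delta$.

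Let $\Lambda$ prepare $\pi_{E_0}$ on the first summand, and discard $K$ on the second. Since $\mathcal E$ is self-complementary, $\Delta$ has the stated form. Then (17) gives $P^{(1)}(\Phi)\le L+3\delta$.

Finally, $I_c(\omega_{AR},\Psi\otimes\mathcal E)=L+\gamma$. Two uses of $\Phi$, one in each summand, therefore achieve coherent information $2L+\gamma$. Thus $Q(\Phi)\ge L+\gamma/2$. ∎

*Proof of Theorem 7 (i) and (ii).* Let $\mathcal H$ be a unital channel on $A_1=\mathbb C^n$, with Choi rank at most $2^{-k}n^2$ and all outputs at most $2\pi$. Let $m$ be an integer with $32/m^2\le t_0$, let $d_{E_0}=d=nm$, and let $d_B=b$ be a large multiple of $d$. Take $A=A_1A_2$ with $d_{A_2}=32b/m$, and define
$$\mathcal N_0(\rho)=\mathcal H(\mathrm{Tr}_{A_2}\rho)\otimes\pi_{\mathbb C^m}.$$
Choose a Stinespring isometry $V_0:A\to E_0F$, with $F=F_1A_2$, that acts trivially on $A_2$. We apply Lemma 4 of the Appendix, with $t=32/m^2$. With probability tending to one as $b\to\infty$, it yields an isometry $V$ with
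$$\|\mathcal N-\Pi\|_1^{\rm D}\le2\|\mathcal H-\Pi\|_1^{\rm D}+C/m.\tag{18}$$

Let $A_1$ be maximally entangled with $R\simeq A_1$, and let $A_2$ be maximally mixed. Denote the image of this state under $V_0$ by $\xi_{E_0FR}$, and put $\tilde\omega=\Xi\xi\Xi^\dagger$, where $\Xi:F\to B$ is the Gaussian matrix of Lemma 4. The normalization $\omega$ of $\tilde\omega$ is supported on $\mathrm{ran}(V)\otimes R$, so it is admissible in Lemma 3.

The state $\xi_{E_0F_1R}$ is pure, and $\xi_{E_0}=\pi$. Hence $\mathrm{Tr}\,\xi_{FR}^2=1/(d\,d_{A_2})=1/(32nb)$. Wick's formula gives
$$\mathbb E\,\mathrm{Tr}\,\tilde\omega_{BR}^2=\frac{\mathrm{Tr}\,\xi_R^2}b+\mathrm{Tr}\,\xi_{FR}^2=\frac{33}{32nb},\qquad\mathbb E\,\|\tilde\omega_{E_0R}-\xi_{E_0R}\|_2^2=\frac{\mathrm{Tr}\,\xi^2}b\le\frac1b.$$
By Markov's inequality, $\mathrm{Tr}\,\tilde\omega_{BR}^2\le34/(32nb)$ with probability at least $1/34$. Also, for fixed $n$ and $m$, $\tilde\omega_{E_0R}\to\xi_{E_0R}$ in probability as $b\to\infty$. In particular, $\mathrm{Tr}\,\tilde\omega\to1$.

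Recall that $S(\rho)\ge-\log\mathrm{Tr}\,\rho^2$, and note that $\log(34/32)<0.09$ and $S(E_0R)_\xi\le\log(nd)-k$. For large $b$, there is therefore a realization satisfying (18), $\omega_{E_0}>0$, and
$$S(BR)_\omega\ge\log(nb)-0.09,\qquad S(E_0R)_\omega\le\log(nd)-k+0.02.$$
Since $S(B)\ge S(BR)-\log n$ and $S(E_0)\le\log d$, we obtain $\gamma\ge k/2-0.1$. Once the right-hand side of (18) is at most 1, Lemma 3 gives
$$\mathcal G(\Phi)\ge k/4-0.05-3\delta,\qquad d_E=nm+n+1.$$

For (i), take the Werner–Holevo channel, $k=1$ and $m=n$. For (ii), take $m=\lceil n^{\alpha/(1-\alpha)}\rceil$ and Aubrun's channel with $N=nm^2$, so that $k=\log(n/m^2)=(1-3\alpha)\log d_E-o(1)$. In both cases, (18) is at most $C/m$, and $\delta\to0$ as $n\to\infty$. ∎

*Proof of Theorem 7 (iii).* Here we keep the output away from the reference by a one-time pad, whose key is hidden in a second part of the environment.

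**Step A.** Apply Lemma 5 of the Appendix with parameters $(k,k)$. It gives operators $G_y$ and a channel $\mathcal H=\mathcal H_0:A_1\to E_1$, in dimension $n_1=2^{11k}$. Let $V_1:A_1\to E_1F$ be a minimal Stinespring isometry of $\mathcal H$, so that $d_F=2^{21k}$. Index the Pauli operators on $F$ by $z\in\mathbb F_2^{42k}$. Let $\mathcal V_z$ be the isometric channel that applies $V_1$ and then the $z$-th Pauli operator.

Apply Lemma 5 again, with parameters $(42k,33k)$. It gives operators $G'_y$ and channels $\mathcal H'_z:A_2\to E_2$, in dimension $n_2=2^{417k}$. With $z$ uniformly distributed, define
$$\mathcal N:=\mathbb E_z\,\mathcal V_z\otimes\mathcal H'_z,\qquad E_0=E_1FE_2,\qquad d_{E_0}=2^{449k}.$$

**Step B.** We have
$$J(\mathcal N)=\frac1{n_2}\sum_yX_y\otimes G'_y,\qquad X_y:=\mathbb E_z(-1)^{y\cdot z}J(\mathcal V_z).$$
Here $X_0=J(\mathcal H)\otimes\pi_F$, and $\|X_y^\Gamma\|_\infty\le1$ by (3). Therefore $\pm J(\mathcal N-\Pi)^\Gamma\le\Omega$, where
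$$\Omega=\frac1{n_1n_2}\sum_{y\ne0}|G_y^\Gamma|\otimes\pi_F\otimes\mathbb 1_{E_2A_2}+\frac1{n_2}\sum_{y\ne0}\mathbb 1_{E_1FA_1}\otimes|G_y'^\Gamma|.$$
This operator is diagonal, and $\|\mathrm{Tr}_{E_0}\Omega\|_\infty\le2^{-k}+n_1d_F2^{-33k}=2^{1-k}$. By Lemma 2, $\mathcal M(\mathcal N-\Pi)\le2^{2-k}$. Padding $\Omega$ by zeros gives the same bound for $(\mathcal N-\Pi)\oplus0$.

**Step C.** Let $A_1$ and $A_2$ be maximally entangled with $R$ and $R'$, respectively. The output of $\mathcal N$ is $\omega_{E_0RR'}=\mathbb E_z\,\psi_z\otimes\tau_z$. Here $\psi_z$ is a pure state on $E_1FR$. The $2^{42k}$ states $\tau_z$ on $E_2R'$ are maximally mixed on mutually orthogonal subspaces of dimension $2^{-42k}n_2^2$.

Thus $\omega_{E_0RR'}$ is maximally mixed on a subspace of dimension $n_2^2$. For a minimal Stinespring isometry $A_1A_2\to BE_0$ of $\mathcal N$, we get $d_B=n_2^2$ and $L=385k$. The state on $BE_0RR'$ is pure, so
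$$S(B)=\log d_B,\qquad S(BR)=S(E_0R')=\log d_B+\log n_1.$$
Since each $\mathcal H'_z$ is unital, $\omega_{E_0R}=n_1^{-1}J(\mathcal H)\otimes\pi_F\otimes\pi_{E_2}$. Hence $\omega_{E_0}=\pi$ and $S(E_0R)=\log d_{E_0}+\log n_1-k$. It follows that $\gamma=k/2$.

For $k\ge2$, Lemma 3 with $\varepsilon=2^{2-k}$ gives $\mathcal G(\Phi)\ge k/4-3\delta$. Since $d_E\le2^{450k}$, we have $\delta\to0$ as $k\to\infty$, and (iii) follows. ∎

## VI. Open problems

Theorem 5 identifies the exact exponents for the continuity of capacities, but we have not found them for approximate degradability. By Theorem 6, the difference $Q-Q^{(1)}$ tends to zero if $\|\Delta\|_1^{\rm D}=o(1/d_E)$. By Theorem 7 (i), it need not do so if $\|\Delta\|_1^{\rm D}=O(d_E^{-1/2})$. The range in between is open. The corresponding range for $\mathcal M$ is wider still.

It would also be interesting to know whether (8) is optimal up to an additive constant when $d\mu^2$ is large, and how Theorem 3 changes when the input dimension is fixed as well.

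## Appendix: Supplemental lemmas

The first lemma is proved by a net argument of the kind used in [10]–[12]. For $\mathcal N_0=\Pi$, precise asymptotics as $b\to\infty$ are known from free probability [21].

**Lemma 4.** *There is a universal $t_0\in(0,1)$ with the following property. Let $\mathcal N_0:\mathbb C^a\to\mathbb C^d$, with $a\ge d^2$, be a channel all of whose outputs are at most $2\pi$. Let $V_0:\mathbb C^a\to\mathbb C^d\otimes F$ be a Stinespring isometry of it. Let $\Xi:F\to\mathbb C^b$ have independent centred complex Gaussian entries of variance $1/b$, where $t:=a/(bd)\le t_0$. Then, with probability at least $1-2^{1-a}$, there is an isometry $V$ with the same range as $\tilde V:=(\mathbb 1\otimes\Xi)V_0$, whose induced channel $\mathcal N:\mathbb C^a\to\mathbb C^d$ satisfies*
$$\|\mathcal N-\Pi\|_1^{\rm D}\le2\|\mathcal N_0-\Pi\|_1^{\rm D}+C\sqrt t,$$
$$\|\mathcal N-\Pi\|_\infty^{\rm D}\le2\|\mathcal N_0-\Pi\|_\infty^{\rm D}+C(\sqrt{t/d}+t).$$

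*Proof.* On Hermitian $d\times d$ matrices, define the norm $\|Y\|_*=2\sqrt{t/d}\,\|Y\|_2+4t\|Y\|_\infty$. Fix $Y$ with $\|Y\|_*\le1$ and a unit vector $\psi$. Put $\rho=\mathcal N_0(|\psi\rangle\langle\psi|)$ and
$$\zeta=\langle\psi|\tilde V^\dagger(Y\otimes\mathbb 1)\tilde V|\psi\rangle-\mathrm{Tr}\,\rho Y.$$
The $b$ components of $\tilde V\psi$ are independent Gaussian vectors in $\mathbb C^d$ with covariance $\rho/b$. Let $y_i$ be the eigenvalues of $td\,\rho^{1/2}Y\rho^{1/2}$. Since $\rho\le2\pi$, we have $|y_i|\le1/2$ and $\sum_iy_i^2\le4t^2\|Y\|_2^2\le td$. Therefore
$$\mathbb E\,e^{\pm a\zeta}=\prod_i\Big(\frac{e^{\mp y_i}}{1\mp y_i}\Big)^b\le e^{b\sum_iy_i^2}\le e^a,$$
and $|\zeta|>8$ with probability at most $2e^{-7a}$.

Take a $\frac14$-net of the unit sphere of $\mathbb C^a$ with at most $9^{2a}$ points, and a $\frac12$-net of the unit ball of $\|\cdot\|_*$ with at most $5^{d^2}\le5^a$ points. The probability that $|\zeta|>8$ for some pair of net points is at most $2(405e^{-7})^a\le2^{1-a}$. Passing from each net to the whole set costs a factor 2. Outside the exceptional event, we thus have
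$$\|\tilde V^\dagger(Y\otimes\mathbb 1)\tilde V-\mathcal N_0^*(Y)\|_\infty\le32\|Y\|_*\qquad\text{for all Hermitian }Y.$$

For small $t_0$, the choice $Y=\mathbb 1$ gives $\tilde V^\dagger\tilde V\ge\mathbb 1/2$. Put $V=\tilde V(\tilde V^\dagger\tilde V)^{-1/2}$. Then
$$\|\mathcal N^*(Y)\|_\infty\le2\|\mathcal N_0^*(Y)\|_\infty+64\|Y\|_*.$$
Apply this to the traceless part $Y$ of a projector $Z$, for which $\mathcal N^*(Y)=(\mathcal N-\Pi)^*(Z)$, and likewise for $\mathcal N_0$. We have $\|Y\|_\infty\le1$ and $\|Y\|_2\le\sqrt{\mathrm{rank}\,Z}$. Maximizing over all projectors gives the first bound, and maximizing over those of rank one gives the second. ∎

**Lemma 5.** *Let $(k,\ell)$ be positive integers and $n=2^{6k+5\ell}$. There are Hermitian unitaries $G_y$, $y\in\mathbb F_2^k$, on $B\otimes A=\mathbb C^n\otimes\mathbb C^n$, such that each $|G_y^\Gamma|$ is diagonal and*
$$\frac1n\sum_{y\ne0}\mathrm{Tr}_B|G_y^\Gamma|\le2^{-\ell}\,\mathbb 1.$$
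*Moreover, $G_0=\mathbb 1$, and the operators $J(\mathcal H_z):=\frac1n\sum_y(-1)^{y\cdot z}G_y$, $z\in\mathbb F_2^k$, are Choi operators of unital channels. They are proportional to mutually orthogonal projectors of rank $2^{-k}n^2$.*

*Proof.* On one output qubit and one input qubit, let $U=\sum_{i,j\in\{0,1\}}(-1)^{ij}|ij\rangle\langle ji|$. This is a Hermitian unitary with $|U^\Gamma|=\sqrt2(|00\rangle\langle00|+|11\rangle\langle11|)$. Let $N=5(k+\ell)$, and let $Z$ be the Pauli matrix $\mathrm{diag}(1,-1)$. For a linear map $f:\mathbb F_2^k\to\mathbb F_2^N$, define on $k+N$ pairs of qubits
$$G_y=\bigotimes_{i=1}^k(Z\otimes Z)^{y_i}\otimes\bigotimes_{j=1}^NU^{f(y)_j}.$$
Then $G_yG_{y'}=G_{y+y'}$, and both partial traces of $G_y$ vanish for $y\ne0$. Hence the operators $2^{-k}\sum_y(-1)^{y\cdot z}G_y$ are mutually orthogonal projectors, whose partial traces equal $2^{-k}n\mathbb 1$. This proves the statements about $\mathcal H_z$.

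Each $|G_y^\Gamma|$ is diagonal, and $\frac1n\mathrm{Tr}_B|G_y^\Gamma|=2^{-|f(y)|/2}\mathbb 1$, where $|f(y)|$ is the Hamming weight. For a uniformly random linear map $f$,
$$\mathbb E\sum_{y\ne0}2^{-|f(y)|/2}\le2^k\Big(\frac{1+2^{-1/2}}2\Big)^N\le2^{k-N/5}=2^{-\ell}.$$
So some choice of $f$ has the required property. ∎
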